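# A-POSTERIORI ERROR ESTIMATES FOR A SEMILINEAR PARABOLIC CONTROL PROBLEM: THE REDUCED HESSIAN FROM POLYLOGARITHMICALLY MANY SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A-posteriori error estimates for POD suboptimal controls of nonlinear problems use the smallest eigenvalue of the full-order reduced Hessian. For $m$ parameters, the usual assembly of this matrix takes $m$ linearized solves. We consider a heat equation with a parametrized sinh nonlinearity in dimension $d\le3$. If the data and the sum of the shape functions are bounded, we show that $O(\log^{d+2}(1/\varepsilon))$ linear solves give the entire Hessian with accuracy $\varepsilon$, for every $m$. The solves are ordinary ones, except that cell averages are modified at prescribed times. For a monotone finite element scheme with $N$ space-time unknowns that resolves localized shape functions in space and time, the discrete Hessian is obtained from $O(\log^{d+2}(m/\varepsilon))$ solves and, up to logarithms, $N+m^2$ further operations. This yields a rigorous a-posteriori test with polylogarithmically many solves. We also construct continuous problems whose Hessian is an arbitrary symmetric matrix of polynomially small norm. On these problems, methods based on Hessian-vector products need a number of products proportional to $m$, and the untruncated POD model can show a strict local minimum at a strict local maximum.

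*2020 Mathematics Subject Classification.* 49M41, 49K20, 65K10, 65Y20.

*Key words and phrases.* Optimal control, semilinear parabolic equations, a-posteriori analysis, reduced Hessian, proper orthogonal decomposition, complexity.

## 1. INTRODUCTION

We study the optimal control problem of Lass, Trenz and Volkwein [12]. Its state equation is a heat equation with the reaction term $\sinh(y\sum_{i=1}^m\mu_ib_i)$, motivated by lithium-ion battery models, and the parameters $\mu_i$ satisfy box constraints. In [12] the problem is solved by proper orthogonal decomposition (POD), and the result is assessed by the estimator $2|\zeta|_2/\sigma_{\min}$ from [10]. The vector $\zeta$ measures the violation of the first-order condition and costs two full-order solves, regardless of $m$. The number $\sigma_{\min}$ is the smallest eigenvalue of the full-order reduced Hessian.

For linear-quadratic problems the regularization bounds $\sigma_{\min}$ from below [11, 18]. For nonconvex problems it has to be computed, and this can consume the gain of the model reduction. With $m=25$, the four eigenvalue methods compared in [12] take between 56 and 221 seconds. The POD optimization takes 60 seconds, and the full-order optimization takes 206. Three of these methods use Hessian-vector products, and the fourth solves $m$ sensitivity equations. We therefore ask whether second-order information can be almost as cheap as the gradient.

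We show that it can, but in general not through Hessian-vector products. By a *sweep* we mean one solve of the linearized state equation or its adjoint, in which piecewise constant functions are added or cell averages are subtracted at prescribed times. A sweep involves the same linear systems as an ordinary solve. For bounded data and bounded $\sum_ib_i$ our results are the following.

1) For the continuous problem, $O(\log^{d+2}(1/\varepsilon))$ sweeps give the Hessian with error $\varepsilon$ in the spectral norm, for arbitrary $m$ and arbitrary measurable shape functions $b_i\ge 0$ (Theorem 4.1). The algorithm is deterministic, and the sweeps are independent of each other.

2) Consider lumped linear finite elements with a discrete maximum principle, and the implicit Euler scheme. Suppose that each cube of side $m^{-1/d}$ meets boundedly many supports of the $b_i$, that the mesh size is at most $m^{-1/d}$, and that the time step is at most $m^{-2/d}$. Then the discrete Hessian is obtained from $O(\log^{d+2}(m/\varepsilon))$ sweeps and $O((N+m^2)\log^{2d+4}(m/\varepsilon))$ further operations (Corollary 4.2). The sensitivity approach needs at least $mN$ operations.

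3) If $\sigma_{\min}\neq0$, its sign is determined at the same cost with $\varepsilon$ replaced by $\min\{1,|\sigma_{\min}|\}$, plus dense $m\times m$ eigenvalue computations. If $\sigma_{\min}>0$ and $\zeta$ passes an explicit smallness test, a nearby strict local minimizer is certified (Theorem 5.2).

4) There are continuous problems, with clustered shape functions and polynomially small regularization, on which Hessian-vector methods need $\Omega(m)$ products, while $O(\log^{d+2}m)$ sweeps suffice (Theorem 6.1 and Corollary 6.2).

Hessians of PDE-constrained problems are compressed into hierarchical matrices by means of Hessian-vector products in [1, 8]. The cost of these methods depends on the ranks of the off-diagonal blocks. By Theorem 6.1, these ranks can be maximal for our problem. The closest positive result is due to Schäfer and Owhadi [16], who recover self-adjoint elliptic solution operators from polylogarithmically many black-box solves. For parabolic operators, the black-box method of [2] uses a number of solves that is algebraic in $1/\varepsilon$. Space-time correctors whose coarse part vanishes at coarse times are introduced in [13], where their exponential decay is observed numerically and controlled a posteriori. To our knowledge, no polylogarithmic bound was known for Hessians of parabolic control problems.

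Our main observation is that periodic removal of cell averages localizes the linearized equation in space and time, uniformly in its nonnegative potential. Doing this on all dyadic scales gives an exact expansion of all sensitivities at once. Several ingredients are borrowed. Expansions into localized multilevel pieces are familiar from block-spin renormalization [7] and numerical homogenization [14, 15]. Resetting coarse information at discrete times is used in data assimilation [9]. The exponential weights are due to Davies [5]. Recovering many localized functions from one solve by coloring follows [4, 16].

Section 2 introduces the problem and its Hessian. The multilevel expansion is derived in Section 3 and turned into an algorithm in Section 4. Section 5 contains the a-posteriori estimate, and Section 6 the lower bounds. Three proofs are deferred to the Appendix. The results are asymptotic, and we report no numerical experiments.

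## 2. THE OPTIMAL CONTROL PROBLEM

**2.1. The problem formulation.** Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded connected Lipschitz domain, $T>0$ and $Q=(0,T)\times\Omega$. We write
$$F(y,c)=\sinh(cy),\qquad c=\sum_{i=1}^m\mu_ib_i .$$
The problem is to minimize
$$J(y,\mu)=\frac12\int_Q\alpha_Q|y-y_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-y_\Omega|^2+\frac\lambda2\sum_{i=1}^m\kappa_i|\mu_i-\mu_i^\circ|^2\tag{2.1a}$$
over $\mu\in\mathcal D_{ad}=\{\mu\in\mathbb R^m\mid\mu^a\le\mu\le\mu^b\}$, subject to
$$y_t-\Delta y+F(y,c)=f\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_\circ.\tag{2.1b}$$

**Assumption 1.** *The functions $f,y_\circ,y_Q,y_\Omega,\alpha_Q,\alpha_\Omega$ and $b_i=b_i(x)$ are measurable and bounded. Moreover, $\alpha_Q,\alpha_\Omega,b_i,\lambda,\kappa_i$ are nonnegative, no $b_i$ vanishes almost everywhere, and $0\le\mu^a\le\mu^b$.*

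**2.2. The discretization.** We treat two cases together.

In the continuous case **(C)** we put $X=\Omega$, $H=L^2(\Omega)$ and $h=\tau=0$. The operator $A$ is associated with the form $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$ on $H^1(\Omega)$.

In the discrete case **(D)** we use the following hypothesis.

**Assumption 2.** *The domain is polyhedral and carries a conforming, shape-regular, quasi-uniform simplicial mesh of size $h$. The stiffness matrix $(a_{xx'})$ of the piecewise linear elements has nonpositive off-diagonal entries.*

The sign condition holds, for instance, on nonobtuse meshes. Now $X$ is the set of vertices, and $H=\mathbb R^X$ carries the lumped inner product $\sum_x\omega_xv(x)w(x)$. The operator $A$ represents $a$ in this inner product, and all integrals without derivatives are evaluated by the lumped quadrature. We set $\tau=T/N_t$, $t_n=n\tau$ and $N=|X|N_t$. Functions of time are constant on each $(t_{n-1},t_n]$, and $y_t$ denotes the backward difference. The data are grid functions satisfying Assumption 1.

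In both cases $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $H$, and
$$(u,v)_Q=\int_0^T\langle u(t),v(t)\rangle\,dt,\qquad \|u\|_*=\sup_{0<t\le T}\|u(t)\|.$$
The Euclidean and spectral norms are $|\cdot|_2$ and $\|\cdot\|_2$. The constants $C,C_0,C_1,C_2,\gamma$ depend only on $\Omega$, $T$ and the regularity constants of the mesh.

**2.3. Representation of the Hessian.** For $\mu\in\mathcal D_{ad}$ the state equation has a unique bounded solution. See [17, Chapter 5] for case (C); in case (D) each time step minimizes a strongly convex function. By the implicit function theorem, $y\in L^\infty$ depends smoothly on $\mu$. Let $\hat J(\mu)=J(y(\mu),\mu)$.

Fix $\mu\in\mathcal D_{ad}$ and evaluate the derivatives of $F$ at $(y,c)$. Put $V=F_y=c\cosh(cy)\ge0$, and let $u=Gg$ solve
$$u_t+Au+Vu=g,\qquad u(0)=0.\tag{2.2}$$
The adjoint state $p$ is obtained by one backward solve and is characterized by
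$$(p,g)_Q=-(\alpha_Q(y-y_Q),Gg)_Q-\langle\alpha_\Omega(y(T)-y_\Omega),(Gg)(T)\rangle\quad\text{for all }g.$$
The sensitivities are $w_i=\partial_{\mu_i}y=Gg_i$ with $g_i=-F_cb_i$, and
$$\partial_{\mu_i}\partial_{\mu_k}y=-G\big(F_{yy}w_iw_k+F_{yc}(b_iw_k+b_kw_i)+F_{cc}b_ib_k\big).$$
Hence $\partial_{\mu_i}\hat J=\lambda\kappa_i(\mu_i-\mu_i^\circ)+(p,F_cb_i)_Q$ and
$$\hat J''(\mu)_{ik}=D_{ik}+\mathcal B(w_i,w_k)+(r_i,w_k)_Q+(r_k,w_i)_Q,\tag{2.3}$$
where
$$D_{ik}=\lambda\kappa_i\delta_{ik}+(pF_{cc}b_i,b_k)_Q,\qquad r_i=pF_{yc}b_i,$$
$$\mathcal B(u,v)=((\alpha_Q+pF_{yy})u,v)_Q+\langle\alpha_\Omega u(T),v(T)\rangle .$$
We measure the size of the coefficients by
$$\Lambda=1+\max\Big\{\big\|(\textstyle\sum_ig_i^2)^{1/2}\big\|_\infty,\ \big\|(\sum_ir_i^2)^{1/2}\big\|_\infty,\ \|\alpha_Q+pF_{yy}\|_\infty,\ \|\alpha_\Omega\|_\infty\Big\}.$$
By the maximum principle, $\Lambda$ is bounded in terms of $T$, the supremum norms of the data, $\max_i\mu_i^b$ and $\|\sum_ib_i\|_\infty$. This bound does not involve $m$, $\lambda$, $h$ or $\tau$.

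## 3. A MULTILEVEL EXPANSION OF THE LINEARIZED EQUATION

**3.1. The propagator.** Let $U(t,s)$, $0\le s\le t\le T$, be the propagator of (2.2). In case (D) its arguments are grid times, and one step is $(I+\tau A+\tau V(t_n))^{-1}$. For $V=0$ we write $P(t-s)$ instead.

The *cells* of size $\rho$ are the sets $X\cap\rho(k+[0,1)^d)$, $k\in\mathbb Z^d$, of positive measure. Let $\Pi^\rho$ be the orthogonal projection onto the functions that are constant on each cell. The following standard facts are proved in the Appendix.

**Lemma 3.1.** *There is $C_0\ge1$ such that the following holds for all $\rho>0$ with $h\le\rho$ and $\tau\le\rho^2$.*

a) *If $v\ge0$, then $0\le U(t,s)v\le P(t-s)v$. Moreover, $\|P(t)\|\le1$ and $P(t)1=1$.*

b) *$\|P(t)(I-\Pi^\rho)\|\le C_0\rho/\sqrt t$ for $t>0$.*

c) *For every real 1-Lipschitz function $\phi$ and every $z\in\mathbb C$ with $|z|\le1/C_0$,*
$$\|e^{z\phi/\rho}U(t,s)e^{-z\phi/\rho}\|\le e^{(t-s)/\rho^2}.$$

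**3.2. Filtered sweeps.** Choose a finest scale $\varrho$ with
$$0<\varrho\le1,\qquad h\le\varrho,\qquad\tau\le\varrho^2.\tag{3.1}$$
Choose $\delta_0\in[25C_0^2\varrho^2,50C_0^2\varrho^2]$, in case (D) a multiple of $\tau$. For $j\ge0$ we set
$$\rho_j=2^j\varrho,\qquad\delta_j=4^j\delta_0,\qquad\Pi_j=\Pi^{\rho_j},\qquad\mathcal T_j=\delta_j\mathbb N\cap(0,T),$$
and denote the set of cells of size $\rho_j$ by $\mathcal S_j$. Then $\mathcal T_{j+1}\subset\mathcal T_j$ and $\Pi_{j+1}\Pi_j=\Pi_{j+1}$. Let $j_*$ be the least $j\ge0$ with $\delta_j\ge T$. Thus $\mathcal T_{j_*}=\emptyset$ and $j_*\le C\log(2/\varrho)$.

**Definition 3.2.** Let $E_j(t)=I-\Pi_j$ for $t\in\mathcal T_j$ and $E_j(t)=I$ otherwise. The *forward sweep of level $j$* with source $g$ and impulses $(v_t)_{t\in\mathcal T_0}$ is obtained by solving (2.2) and restarting at every $t\in\mathcal T_0$ from $E_j(t)(u(t)+v_t)$. Here $u(t)$ always denotes the value before the restart. The sweep without impulses is denoted by $G_jg$.

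In particular, $G_{j_*}=G$. Let $U_j(t,s)$ be the propagator with the filter $I-\Pi_j$ inserted at every point of $\mathcal T_j\cap(s,t)$. Then $\|U_j(t,s)\|\le1$ and
$$(G_jg)(t)=\int_0^tU_j(t,s)g(s)\,ds.\tag{3.2}$$
In case (D), $t$ is a grid time and $U_j(t,s)$ means $U_j(t,t_{n-1})$ for $s\in(t_{n-1},t_n)$.

The potential $V$ may be very large and rough, so it can regenerate the cell averages that a filter has removed. The next lemma shows that it can do so only by absorbing a fixed part of the energy.

**Lemma 3.3.** *For $0\le s\le T-\delta_j$ we have $\|U(s+\delta_j,s)(I-\Pi_j)\|\le4/5$.*

*Proof.* Write $U=U(s+\delta_j,s)$ and $P=P(\delta_j)$. Let $\|v\|=1$ and $\Pi_jv=0$. Both $U$ and $P-U$ preserve positivity. Hence, pointwise,
$$|Pv-Uv|^2\le(P|v|-U|v|)^2\le(P|v|)^2-(U|v|)^2\le(P|v|)^2-|Uv|^2 .$$
Integration gives $\|Pv-Uv\|^2\le1-\|Uv\|^2$. By Lemma 3.1-b), $\|Pv\|\le1/5$. Therefore $x=\|Uv\|$ satisfies $x-\sqrt{1-x^2}\le1/5$, which means $x\le4/5$. □

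**Proposition 3.4.** *There are $C,\gamma>0$, independent of $V$, such that for $0\le j\le j_*$ and measurable $Y,Z\subset X$,*
$$\|1_YU_j(t,s)1_Z\|\le C\exp\Big(-\gamma\,\frac{\operatorname{dist}(Y,Z)}{\rho_j}-\gamma\,\frac{t-s}{\delta_j}\Big).\tag{3.3}$$

*Proof.* Let $\phi=\operatorname{dist}(\cdot,Z)$. For an operator $K$ put $K^{(z)}=e^{z\phi/\rho_j}Ke^{-z\phi/\rho_j}$. The function $\phi/\rho_j$ oscillates by at most $\sqrt d$ on each cell, so $\|(I-\Pi_j)^{(z)}\|\le1+e^{\sqrt d|z|}$.

Consider a block $K=U(s'+\delta_j,s')(I-\Pi_j)$. The map $z\mapsto K^{(z)}$ is holomorphic. By Lemma 3.1-c) it is bounded by $C$ for $|z|\le1/C_0$, and by Lemma 3.3 we have $\|K^{(0)}\|\le4/5$. Cauchy's estimate yields a constant $0<\gamma\le\min\{1/C_0,\log(10/9)\}$ with $\|K^{(\gamma)}\|\le9/10$.

The operator $U_j(t,s)$ is a product of at least $(t-s)/\delta_j-2$ such blocks, at most one further filter, and at most two propagators over intervals of length at most $\delta_j$. Hence $\|U_j(t,s)^{(\gamma)}\|\le Ce^{-\gamma(t-s)/\delta_j}$. Since $\phi=0$ on $Z$ and $\phi\ge\operatorname{dist}(Y,Z)$ on $Y$, the claim follows. □

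**3.3. The expansion.** For $0\le j<j_*$ let $\mathcal E_j=\mathcal T_j\times\mathcal S_j$, and let $\mathcal E$ be the disjoint union of these sets. For $e=(t_e,S_e)\in\mathcal E_j$ put $\chi_e=1_{S_e}/\|1_{S_e}\|$. We define two functions:

- $\varphi_e$ is the forward sweep of level $j+1$ with zero source and the single impulse $\chi_e$ at time $t_e$;
- $\psi_e(s)=U_j(t_e,s)^*\chi_e$ for $s<t_e$, and $\psi_e(s)=0$ otherwise.

For any subset $\mathcal C\subset\mathcal E_j$, the sum $\sum_{e\in\mathcal C}\varphi_e$ is a single forward sweep. The sum $\sum_{e\in\mathcal C}\psi_e$ is a single *backward sweep*. It is obtained by solving the homogeneous adjoint equation backward from zero, where at each $t\in\mathcal T_j$ one first applies $I-\Pi_j$ and then adds the $\chi_e$ with $e\in\mathcal C$ and $t_e=t$.

**Theorem 3.5.** *For every $g\in L^2(0,T;H)$ we have, at all times in $(0,T]$,*
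$$Gg=G_0g+\sum_{e\in\mathcal E}(g,\psi_e)_Q\,\varphi_e.\tag{3.4}$$

*Proof.* Let $u=G_jg$ and $t\in\mathcal T_j$. Since $\Pi_{j+1}(I-\Pi_j)=0$, the restart value of $u$ can be written as
$$(I-\Pi_j)u(t)=E_{j+1}(t)\big(u(t)-\Pi_ju(t)\big).$$
At times outside $\mathcal T_j$ neither level applies a filter. Thus $u$ is also the sweep of level $j+1$ with source $g$ and impulses $-\Pi_ju(t)$, $t\in\mathcal T_j$. By (3.2), $\langle u(t_e),\chi_e\rangle=(g,\psi_e)_Q$ for $e\in\mathcal E_j$. Linearity gives
$$G_jg=G_{j+1}g-\sum_{e\in\mathcal E_j}(g,\psi_e)_Q\,\varphi_e .$$
Summation over $0\le j<j_*$ proves (3.4). □

## 4. COMPUTATION OF THE HESSIAN

**4.1. The algorithm.** Let $\mathcal P$ be the set of pairs $(i,S)$ with $S\in\mathcal S_0$ and $1_Sb_i\ne0$. We define the *overlap*
$$q=\max_{S\in\mathcal S_0}\#\{i\mid(i,S)\in\mathcal P\}.$$
For $\alpha=(i,S)\in\mathcal P$ let $\varphi_\alpha=G_0(1_Sg_i)$, and let $\beta_\alpha\in\mathbb R^m$ be the $i$-th unit vector. For $\alpha\in\mathcal E$ let $\beta_\alpha=((g_i,\psi_\alpha)_Q)_{i=1}^m$. With $\mathcal A=\mathcal P\cup\mathcal E$, Theorem 3.5 gives
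$$w_i=\sum_{\alpha\in\mathcal A}\beta_{\alpha,i}\,\varphi_\alpha,\qquad1\le i\le m.\tag{4.1}$$
Since $\rho_j\le\sqrt T$ for $j<j_*$, we have
$$|\mathcal E_j|\le C\rho_j^{-d-2},\qquad m\le|\mathcal P|\le Cq\varrho^{-d},\qquad|\mathcal A|\le Cq\varrho^{-d-2}.\tag{4.2}$$

Fix an integer $R\ge1$. Each index receives a *window* $W_\alpha$ and a *color*.

An index $e\in\mathcal E_j$ has a label $(n,k)\in\mathbb Z^{1+d}$, given by $t_e=n\delta_j$ and $S_e\subset\rho_j(k+[0,1)^d)$. Its window is
$$W_e=\big((n-R)\delta_j,(n+R+1)\delta_j\big]\times\rho_j\big(k+[-R,R+1)^d\big).$$
Its color consists of $j$ and the residue of $(n,k)$ modulo $2R+1$.

For $\alpha=(i,S)\in\mathcal P$ with $S\subset\varrho(k+[0,1)^d)$, the window is $(0,T]\times\varrho(k+[-R,R+1)^d)$. Its color consists of the residue of $k$ modulo $2R+1$ and the position of $i$ among the indices belonging to $S$.

Distinct indices of the same color have disjoint windows. The number of colors is at most
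$$n_c=j_*(2R+1)^{d+1}+q(2R+1)^d.\tag{4.3}$$
We order $\mathcal A$ so that $\mathcal P$ comes first, followed by $\mathcal E_0,\mathcal E_1,\dots$

---

**Algorithm 1** (Hessian from filtered sweeps)

**Input:** $\mu,y,p,\varrho,R$. **Output:** $\tilde{\mathsf H}$.

1. For each color class $\mathcal C$, compute $\Phi=\sum_{\alpha\in\mathcal C}\varphi_\alpha$ by one forward sweep. Set $\tilde\varphi_\alpha\leftarrow1_{W_\alpha}\Phi$ for $\alpha\in\mathcal C$.
2. For each color class $\mathcal C\subset\mathcal E$, compute $\Psi=\sum_{\alpha\in\mathcal C}\psi_\alpha$ by one backward sweep. Set $\tilde\psi_\alpha\leftarrow1_{W_\alpha}\Psi$ for $\alpha\in\mathcal C$.
3. Set $\tilde\beta_\alpha\leftarrow((g_i,\tilde\psi_\alpha)_Q)_i$ for $\alpha\in\mathcal E$, and $\tilde\beta_\alpha\leftarrow\beta_\alpha$ for $\alpha\in\mathcal P$.
4. Compute $D$, the vectors $\xi_\alpha=((r_i,\tilde\varphi_\alpha)_Q)_i$ and the sparse matrix $\Gamma_{\alpha\alpha'}=\mathcal B(\tilde\varphi_\alpha,\tilde\varphi_{\alpha'})$.
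5. Set $z_\alpha\leftarrow\xi_\alpha+\frac12\Gamma_{\alpha\alpha}\tilde\beta_\alpha+\sum_{\alpha'<\alpha}\Gamma_{\alpha\alpha'}\tilde\beta_{\alpha'}$.
6. Set $\tilde{\mathsf H}\leftarrow D+\sum_\alpha(\tilde\beta_\alpha z_\alpha^\top+z_\alpha\tilde\beta_\alpha^\top)$.

---

The output is the right-hand side of (2.3) with $w_i$ replaced by $\tilde w_i=\sum_\alpha\tilde\beta_{\alpha,i}\tilde\varphi_\alpha$. The $m$ functions $\tilde w_i$ are never formed.

**4.2. Accuracy and cost.** We can now state the main result.

**Theorem 4.1.** *Let Assumption 1 hold, and in case (D) also Assumption 2. There are constants $C_1,C_2\geq 1$ such that the following holds for all $\mu\in\mathcal D_{ad}$ and $\varepsilon\in(0,1]$.*

a) *Let $\varrho$ satisfy (3.1). Put $L=\log(3q\Lambda/(\varrho\varepsilon))$ and $R=\lceil C_1L\rceil$. Then*
$$\|\tilde{\mathsf H}-\hat J''(\mu)\|_2\le\varepsilon,\tag{4.4}$$
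*and Algorithm 1 uses at most $C(L^{d+2}+qL^d)$ sweeps. In case (D) it uses at most $Cq^2L^{2d+4}(N+\varrho^{-2d})$ further arithmetic operations.*

b) *Suppose that $\varrho=(\varepsilon/(C_2\Lambda^3))^{1/2}$ satisfies (3.1), which is always true in case (C). Omit the indices in $\mathcal P$ and take $R=\lceil C_1\log(3\Lambda/(\varrho\varepsilon))\rceil$. Then (4.4) holds, and at most $C\log^{d+2}(3\Lambda/\varepsilon)$ sweeps are used, whatever $m$ and $q$ are.*

*Proof.* *Step 1: localization.* Let $e\in\mathcal E_j$. The function $\varphi_e$ vanishes for $t\le t_e$ and equals $U_{j+1}(t,t_e)E_{j+1}(t_e)\chi_e$ afterwards. The starting value has norm at most one and is supported in the cell of size $\rho_{j+1}$ containing $S_e$. A point $(t,x)\notin W_e$ with $t>t_e$ either has $t-t_e\ge R\delta_j$ or lies at distance at least $(R-1)\rho_j$ from that cell. Hence (3.3) gives $\|1_{W_e^c}\varphi_e\|_*\le Ce^{-\gamma R/4}$.

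The adjoint of (3.3) gives the same bound for $\psi_e$. For $\alpha\in\mathcal P$, (3.2) and (3.3) give $\|1_{W_\alpha^c}\varphi_\alpha\|_*\le C\Lambda e^{-\gamma R}$.

Within a color class $\mathcal C$,
$$\tilde\varphi_\alpha-\varphi_\alpha=-1_{W_\alpha^c}\varphi_\alpha+\sum_{\alpha'\in\mathcal C\setminus\{\alpha\}}1_{W_\alpha}\varphi_{\alpha'},$$
and $W_\alpha\subset W_{\alpha'}^c$ in each term of the sum. The same identity holds for $\psi$. Therefore
$$\|\tilde\varphi_\alpha-\varphi_\alpha\|_*,\ \|\tilde\psi_e-\psi_e\|_*\le\epsilon_R:=C\Lambda|\mathcal A|e^{-\gamma R/4}.$$
By (4.2), $\epsilon_R\le1$ if $C_1$ is large.

*Step 2: accuracy.* Let $|\eta|_2=1$ and write $w_\eta=\sum_i\eta_iw_i$, and likewise $\tilde w_\eta,g_\eta,r_\eta$. Then $|g_\eta|,|r_\eta|\le\Lambda$ pointwise. All propagators are contractions, so $\|w_\eta\|_*$, $\|\varphi_\alpha\|_*$ and $|\beta_\alpha\cdot\eta|$ are at most $C\Lambda$. Moreover, $|(\tilde\beta_\alpha-\beta_\alpha)\cdot\eta|\le C\Lambda\epsilon_R$. From (4.1) we obtain
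$$\|\tilde w_\eta-w_\eta\|_*\le C|\mathcal A|\Lambda^2\epsilon_R.\tag{4.5}$$
Whenever the left-hand side is at most one, (2.3) yields
$$|\eta^\top(\tilde{\mathsf H}-\hat J''(\mu))\eta|\le C\Lambda^2\|\tilde w_\eta-w_\eta\|_*.\tag{4.6}$$
Both matrices are symmetric. For large $C_1$ the error in (4.4) is thus at most $C|\mathcal A|^2\Lambda^5e^{-\gamma R/4}\le\varepsilon$. The number of sweeps is at most $2n_c\le C(L^{d+2}+qL^d)$.

In part b) the index set is $\mathcal E$, and $|\mathcal E|\le C\varrho^{-d-2}$. The right-hand side of (4.5) acquires the extra term $\|G_0g_\eta\|_*$, which is at most $C\Lambda\varrho^2$ by (3.2) and (3.3). It contributes at most $C\Lambda^3\varrho^2\le\varepsilon/2$ to (4.6) if $C_2$ is large. The term containing $q$ disappears from (4.3). This proves b).

*Step 3: operations in case (D).* Each space-time grid point lies in at most $n_c$ windows, and at most $q\le n_c$ shape functions are nonzero there. One pass over the grid therefore carries out lines 3 and 4 with $CNn_c^2$ operations. In particular, $\Gamma$ has at most $CNn_c^2$ nonzero entries.

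Let $\alpha\in\mathcal E_j$, or $\alpha\in\mathcal P$ and $j=0$. The $i$-th entry of $\tilde\beta_\alpha$ or $z_\alpha$ can be nonzero only if $b_i$ is nonzero somewhere within distance $CR\rho_j$ of the cell of $\alpha$. For $z_\alpha$ this holds because the windows of earlier indices are not wider in space. Hence these vectors have at most $m_j=Cq(2^jR)^d$ nonzero entries.

In line 5, the terms with $\alpha'\in\mathcal P$ cost $O(1)$ per nonzero entry of $\Gamma$. The window of $\alpha'\in\mathcal E_j$ meets at most $2^{d+1}$ windows of any color class in $\mathcal E_{j'}$ with $j'\ge j$. The remaining terms thus cost at most
$$Cn_c\sum_j|\mathcal E_j|m_j\le Cn_cqR^d\varrho^{-d-2}.$$

In line 6, the indices in $\mathcal P$ cost $C|\mathcal P|m_0\le Cq^2R^d\varrho^{-d}$. The indices in $\mathcal E_j$ cost
$$C|\mathcal E_j|m_j^2\le Cq^2R^{2d}\varrho^{-2d}\rho_j^{d-2}\le Cq^2R^{2d}\big(\varrho^{-d-2}+\varrho^{-2d}\big).$$
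Finally, $m^2\le Cq^2\varrho^{-2d}$, $j_*\le CL$ and $n_c\le CqL^{d+2}$, and (3.1) implies $\varrho^{-d-2}\le CN$. Adding the contributions completes the proof. □

Taking $\varrho=m^{-1/d}$ gives the following consequence. Its overlap condition covers evenly distributed bumps or indicator functions of diameter $O(m^{-1/d})$.

**Corollary 4.2.** *In case (D), let Assumptions 1 and 2 hold, $h\le m^{-1/d}$ and $\tau\le m^{-2/d}$. Suppose that $q\le q_0$ for $\varrho=m^{-1/d}$. Then (4.4) is achieved with*
$$O\big(\log^{d+2}(3m\Lambda/\varepsilon)\big)\ \text{sweeps and}\ \ O\big((N+m^2)\log^{2d+4}(3m\Lambda/\varepsilon)\big)\ \text{further operations},$$
*where the constants also depend on $q_0$.*

**Remark 4.3.** 1) Up to logarithms, $N+m^2$ is the cost of reading the state and writing the Hessian.

2) For coarser time steps one takes $\varrho\ge\sqrt\tau$ in Theorem 4.1-a) and pays through a larger overlap $q$.

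3) The localization in Section 3 uses the nonlinearity only through $F_y\ge0$, and its constants do not depend on the size of $c\cosh(cy)$. The size of the coefficients enters the cost only through $\log\Lambda$.

4) We have not optimized the constants and expect no gain for $m$ as small as in [12]. ◇

## 5. A-POSTERIORI ERROR ESTIMATES

Let $\tilde\mu\in\mathcal D_{ad}$ be arbitrary, for instance a POD suboptimal control. As in [10, 12], one state solve and one adjoint solve give the shortest $\zeta\in\mathbb R^m$ with
$$(\nabla\hat J(\tilde\mu)+\zeta)\cdot(\mu-\tilde\mu)\ge0\quad\text{for all }\mu\in\mathcal D_{ad}.\tag{5.1}$$
The estimate in [12] assumes that $\tilde\mu$ is already close to a local minimizer whose coercivity constant is at least $\sigma_{\min}$. These assumptions can be replaced by a test of Kantorovich type; compare [6]. This argument is classical, and the new point is the cost of verifying its hypothesis.

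We need a Lipschitz constant that requires no solves. Put
$$\bar y=\|y_\circ\|_\infty+T\|f\|_\infty,\quad\bar c=\big\|\textstyle\sum_i\mu_i^bb_i\big\|_\infty,\quad\bar b=\big\|(\sum_ib_i^2)^{1/2}\big\|_\infty,\quad\bar\alpha=\int_Q\alpha_Q+\int_\Omega\alpha_\Omega .$$
Let $\bar F$ bound the partial derivatives of $F$ of orders one to three on $[-\bar y,\bar y]\times[0,\bar c]$. The proof of the next proposition is given in the Appendix.

**Proposition 5.1.** *Under the assumptions of Theorem 4.1, $\hat J''$ is Lipschitz continuous on $\mathcal D_{ad}$ with constant*
$$M=\bar\alpha\,\bar b^3(1+T\bar F)^5\big(3+4\bar y+4\max\{\|y_Q\|_\infty,\|y_\Omega\|_\infty\}\big).$$

---

**Algorithm 2** (A-posteriori error estimator)

**Input:** $\tilde\mu$, and $\varrho$ satisfying (3.1).

1. Compute $y$, $p$, $\zeta$ and $\Lambda$ at $\tilde\mu$. Set $\varepsilon\leftarrow\varrho/(3q\Lambda)$.
2. Compute $\tilde{\mathsf H}$ as in Theorem 4.1-a), and its smallest eigenvalue $\tilde\sigma$.
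3. If $|\tilde\sigma|<3\varepsilon$, set $\varepsilon\leftarrow\varepsilon^2$ and return to line 2.
4. If $\tilde\sigma<0$, report a negative eigenvalue and stop.
5. Set $\underline\sigma\leftarrow\tilde\sigma-\varepsilon$. If $2M|\zeta|_2<\underline\sigma^2$, return $\varepsilon_{\rm ape}=2|\zeta|_2/\underline\sigma$. Otherwise report that $\zeta$ is too large.

---

**Theorem 5.2.** *Let the assumptions of Theorem 4.1 hold, and suppose that the smallest eigenvalue $\sigma_{\min}$ of $\hat J''(\tilde\mu)$ is nonzero.*

a) *Algorithm 2 terminates and determines the sign of $\sigma_{\min}$. Apart from line 1 and $O(\log(2L))$ symmetric $m\times m$ eigenvalue problems, its cost obeys the bounds of Theorem 4.1-a) with*
$$L=\log\frac{3q\Lambda}{\varrho\min\{1,|\sigma_{\min}|\}}.$$

b) *If it returns $\varepsilon_{\rm ape}$, then $\hat J$ has a strict local minimizer $\bar\mu$ in $\mathcal D_{ad}$ with*
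$$|\bar\mu-\tilde\mu|_2\le\varepsilon_{\rm ape}\le4|\zeta|_2/\sigma_{\min}.$$

c) *It returns $\varepsilon_{\rm ape}$ whenever $\sigma_{\min}>0$ and $8M|\zeta|_2<\sigma_{\min}^2$.*

*In case (D) these statements refer to the discrete problem.*

*Proof.* By (4.4), $|\tilde\sigma-\sigma_{\min}|\le\varepsilon$. The loop therefore ends at the latest when $\varepsilon\le|\sigma_{\min}|/4$, and at its end $\tilde\sigma$ has the correct sign. The number $\log(1/\varepsilon)$ starts at $\log(3q\Lambda/\varrho)$, doubles in each pass and stays below $CL$. The cost bounds form a geometric sum, which gives a).

If $\tilde\sigma\ge3\varepsilon$, then $\sigma_{\min}/2\le\underline\sigma\le\sigma_{\min}$. This gives c) and the second inequality in b).

For the first inequality, choose $r>2|\zeta|_2/\underline\sigma$ with $Mr<\underline\sigma$. By Proposition 5.1, $\hat J$ is strongly convex on $\{\mu\in\mathcal D_{ad}\mid|\mu-\tilde\mu|_2\le r\}$. Let $\bar\mu$ be its unique minimizer there and put $v=\bar\mu-\tilde\mu$. From $\nabla\hat J(\bar\mu)\cdot v\le0$ and (5.1) we get
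$$\tfrac12\underline\sigma|v|_2^2\le\big(\underline\sigma-\tfrac12M|v|_2\big)|v|_2^2\le(\nabla\hat J(\bar\mu)-\nabla\hat J(\tilde\mu))\cdot v\le|\zeta|_2|v|_2 .$$
Hence $|v|_2\le\varepsilon_{\rm ape}<r$, and $\bar\mu$ is a strict local minimizer in $\mathcal D_{ad}$. □

## 6. HESSIAN-VECTOR PRODUCTS AND THE POD GALERKIN METHOD

There are two obvious alternatives to Algorithm 1. One could try to use Hessian-vector products more cleverly, or one could take the Hessian of the POD model. We show that neither works in general.

Throughout this section we consider case (C) with
$$\Omega=(0,1)^d,\quad T=1,\quad y_\circ=0,\quad\alpha_Q=1,\quad\alpha_\Omega=0,\quad\kappa_i=1,\quad\mathcal D_{ad}=[0,1]^m.$$
The *untruncated POD model* at $\tilde\mu$ is the Galerkin approximation of (2.1) in the span of all snapshots $y(t)$ and $p(t)$ at $\tilde\mu$. This is the combined basis of [12] with every mode retained. Its reduced cost is denoted by $\hat J^\ell$. The following theorem is proved in the Appendix.

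**Theorem 6.1.** *There is $\nu=\nu(d)$ such that for every $m\ge2$ one can find*

- *numbers $\varrho,\lambda\in[m^{-\nu},1]$,*
- *indicator functions $b_1,\dots,b_m$ of distinct cells of size $\varrho$,*
- *an interior point $\tilde\mu=\mu^\circ$ of $\mathcal D_{ad}$ and a source with $\|f\|_\infty\le1$,*

*with the following property. For every symmetric $\mathsf S\in\mathbb R^{m\times m}$ with $\|\mathsf S\|_2\le1$ there is a target with $\|y_Q\|_\infty\le1$ such that $\Lambda\le2$ and*
$$\nabla\hat J(\tilde\mu)=0,\qquad\hat J''(\tilde\mu)=\lambda\mathsf S.$$
*The untruncated POD model reproduces $y$ and $p$ exactly at $\tilde\mu$ and satisfies*
$$\nabla\hat J^\ell(\tilde\mu)=0,\qquad(\hat J^\ell)''(\tilde\mu)\ge\tfrac\lambda2I .$$

For $\mathsf S=-I$ the state and adjoint residuals of the POD model vanish, and so does $\zeta$. The POD model has a strict local minimum at $\tilde\mu$, while the true cost has a strict local maximum.

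**Corollary 6.2.** *Consider the problems of Theorem 6.1, and methods that learn about $y_Q$ only through adaptively chosen products $\eta\mapsto\hat J''(\tilde\mu)\eta$.*

a) *A deterministic method that distinguishes $\sigma_{\min}=\lambda$ from $\sigma_{\min}=-\lambda$ needs $m$ products in the worst case.*

b) *A randomized method that, for every $\mathsf S$, finds $\sigma_{\min}$ with error less than $\lambda/(20m^2)$ with probability at least $2/3$ needs $\Omega(m)$ products in the worst case.*

*Algorithm 1 solves both tasks with $O(\log^{d+2}m)$ sweeps.*

*Proof.* a) Run the method for $\mathsf S=I$. If it uses fewer than $m$ products, some unit vector $v$ is orthogonal to all its queries. Then $\mathsf S=I-2vv^\top$ produces the same answers.

b) We use the following case of [3, Theorem 2.1]. There is $p_0>0$ such that, for all large $m$, some distribution on positive semidefinite $m\times m$ matrices $\mathsf M$ with $\|\mathsf M\|_2\le1$ has this property: every randomized algorithm using at most $m/2$ adaptive products misses the largest eigenvalue by at least $1/(20m^2)$ with probability at least $p_0$. Take $\mathsf S=-\mathsf M$. The median of a fixed number of independent runs of the given method fails with probability less than $p_0$. Together these runs must therefore use more than $m/2$ products.

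The last claim is Theorem 4.1-a) with $q=1$, $\Lambda\le2$ and $\varepsilon=\lambda/(40m^2)$. □

**Remark 6.3.** Since $\mathsf S$ is arbitrary, these Hessians have no hierarchical low-rank structure at accuracies well below $\lambda$. The structure in (3.4) belongs to space-time and can be lost in the time integrals of (2.3). Algorithm 1 uses it before integrating. ◇

## APPENDIX: PROOFS

**Proof of Lemma 3.1.** a) In case (C) the order relations are the weak maximum principle. In case (D), $I+\tau A+\tau V(t_n)$ is an M-matrix. Its inverse $R_V$ is thus nonnegative, and $R_0-R_V=\tau R_0V(t_n)R_V\ge0$. The other claims hold because $A$ is self-adjoint and nonnegative with $A1=0$.

b) We first show
$$\|v-\Pi^\rho v\|\le C\rho\,a(v,v)^{1/2}.\tag{A.1}$$
We may assume $\int_\Omega v=0$. Then $v$, viewed in case (D) as a piecewise linear function, has an extension $\hat v\in H^1(\mathbb R^d)$ with $\|\nabla\hat v\|_{L^2(\mathbb R^d)}^2\le Ca(v,v)$. Let $K$ be a grid cube of side $\rho$, let $K'$ be the concentric cube of side $3\rho$, and let $v_K$ be the mean of $\hat v$ over $K'$. Then
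$$\|1_K(v-\Pi^\rho v)\|\le\|1_K(v-v_K)\|\le C\|\hat v-v_K\|_{L^2(K')}\le C\rho\|\nabla\hat v\|_{L^2(K')}.$$
In case (D), the middle step uses $h\le\rho$ and the elementwise equivalence of the lumped and exact norms. Squaring and summing gives (A.1).

For $x\ge0$ we have $xe^{-2tx}\le1/t$ and $x(1+\tau x)^{-2n}\le1/(n\tau)$. The spectral theorem gives $a(P(t)v,P(t)v)\le\|v\|^2/t$. Hence $\|(I-\Pi^\rho)P(t)\|\le C\rho/\sqrt t$, and b) follows by taking adjoints.

c) By a) it suffices to treat real $z$ and $V=0$. Put $\theta=z\phi/\rho$. In case (C),
$$a(e^{-\theta}v,e^\theta v)=a(v,v)-\int_\Omega|\nabla\theta|^2v^2 .$$
In case (D), with nodal multiplication,
$$a(e^{-\theta}v,e^\theta v)=a(v,v)+\sum_{x,x'}a_{xx'}\big(\cosh(\theta(x)-\theta(x'))-1\big)v(x)v(x').$$
Here $|\theta(x)-\theta(x')|\le|z|h/\rho\le1$ for neighboring vertices, and $\sum_{x'}|a_{xx'}|\le Ch^{-2}\omega_x$. In both cases, for $C_0$ large enough,
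$$a(e^{-\theta}v,e^\theta v)\ge-Cz^2\rho^{-2}\|v\|^2\ge-\tfrac12\rho^{-2}\|v\|^2 .$$
In case (C) the claim follows from Gronwall's lemma. In case (D) each weighted step has norm at most $(1-\tau/(2\rho^2))^{-1}\le e^{\tau/\rho^2}$. □

**Proof of Proposition 5.1.** By Lemma 3.1-a), $\|Gg\|_\infty\le T\|g\|_\infty$. Since $F(y,c)$ is a nonnegative multiple of $y$, the same comparison gives $|y|\le\bar y$.

Put $s=1+T\bar F$. Let $y',y'',y'''$ denote derivatives of the state in arbitrary, possibly different, unit directions. The first derivatives of $c$ are bounded by $\bar b$, and the higher ones vanish. Differentiating the state equation three times gives, in the supremum norm,
$$|y'|+|c'|\le s\bar b,\qquad|y''|\le T\bar F(s\bar b)^2\le s^3\bar b^2,$$
$$|y'''|\le T\bar F\big((s\bar b)^3+3s\bar b\cdot s^3\bar b^2\big)\le4s^5\bar b^3 .$$
The third derivative of $\hat J$ is a weighted integral, with total weight $\bar\alpha$, of three products $y'y''$ and one product of $y'''$ with the tracking residual. It is therefore bounded by $M$. Since $\mathcal D_{ad}$ is convex, the claim follows. □

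**Proof of Theorem 6.1.** We prescribe the state and the adjoint as trains of pulses and define the data from them.

*Step 1: the pulses.* Let $\varrho=c_0m^{-5}$, where $c_0>0$ is small and depends only on $d$. Let $b_i$ be the indicator function of $K_i=\varrho((i-1,0,\dots,0)+[0,1)^d)$. By scaling and translating fixed nonnegative smooth bumps, choose $\phi_i$ with compact support in the interior of $K_i$, and $\vartheta\in C_c^\infty(0,t_*/2)$ with $t_*=1/(2m+2)$. All of them are normalized to have integral one.

Put $\vartheta_n(t)=\vartheta(t-nt_*)$ for $2\le n\le2m+1$. The functions $u=\vartheta_n\phi_i$ have disjoint supports in $Q$ and a common value of
$$B=\|u\|_\infty+\|u_t\|_\infty+\|\Delta u\|_\infty,\qquad1\le B\le Cm^2\varrho^{-d-2}.$$
Set $s=1/(20mB^3)$ and $\lambda=s^2B^2$. Then $\varrho,\lambda\in[m^{-\nu},1]$ for a suitable $\nu(d)$.

Let $\tilde\mu=\mu^\circ=(\epsilon,\dots,\epsilon)$ with $0\le\epsilon<1$, so that $0\le c\le1$. For a matrix $\mathsf X\in\mathbb R^{m\times m}$ define
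$$y=s\sum_{k=1}^m\vartheta_{2k}\phi_k,\qquad p=\sum_{i,l=1}^m\mathsf X_{il}\,\vartheta_{2l+1}\phi_i,$$
$$f=y_t-\Delta y+\sinh(cy),\qquad y_Q=y-p_t-\Delta p+Vp .$$
Then $y$ and $p$ are the state and the adjoint at $\tilde\mu$. We have $|y|\le sB$, $\cosh(cy)\le2$, $0\le V\le2$ and $|f|\le2sB\le1$.

Since $yp=0$, the products $pF_c$, $pF_{yy}$ and $pF_{cc}$ vanish, and $pF_{yc}=p$. Hence $\nabla\hat J(\tilde\mu)=0$, and (2.3) becomes
$$\hat J''(\tilde\mu)=\lambda I+\mathsf G-s(\mathsf Z+\mathsf Z^\top),\tag{A.2}$$
where
$$\mathsf G_{ik}=(w_i,w_k)_Q,\qquad\mathsf Z_{ik}=\sum_l\mathsf X_{il}\mathsf T^i_{lk},\qquad\mathsf T^i_{lk}=-s^{-1}(\vartheta_{2l+1}\phi_i,w_k)_Q .$$
The matrices $\mathsf G$ and $\mathsf T^i$ do not depend on $\mathsf X$. For $|\eta|_2=1$ we have $|g_\eta|\le2sB$, hence $|w_\eta|\le2sB$. Thus $\|\mathsf G\|_2\le4\lambda$.

*Step 2: the matrices $\mathsf T^i$ are invertible.* First let $\epsilon=0$. Then $V=0$ and
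$$\mathsf T^i_{lk}=\iint_{t'<t}\vartheta_{2l+1}(t)\,\vartheta_{2k}(t')\,\langle\phi_i,P(t-t')\phi_k\rangle\,dt'dt .$$
This vanishes for $l<k$. For $l\ge k$ only times with $t-t'\ge t_*/2$ contribute. The Neumann heat kernel of the cube is
$$\mathsf k(t,x,x')=\prod_{j=1}^d\Big(1+2\sum_{n\ge1}e^{-\pi^2n^2t}\cos(\pi nx_j)\cos(\pi nx_j')\Big).$$
The function $\mathsf k(t,0,0)$ is decreasing and at least one. For $t_*/2\le t\le1$, the spatial gradients of $\mathsf k$ are bounded by $Ct^{-(d+1)/2}\le Cm^2$. All $K_i$ lie within distance $Cm\varrho$ of the origin. Consequently $\|\mathsf T^i-\mathsf T\|_2\le Cm^4\varrho$, where $\mathsf T$ is the lower triangular Toeplitz matrix with entries $\mathsf t_{l-k}$ and
$$\mathsf t_n=\iint\vartheta(t)\vartheta(t')\,\mathsf k\big((2n+1)t_*+t-t',0,0\big)\,dt'dt,\qquad\mathsf t_0\ge\mathsf t_1\ge\dots\ge1 .$$

To invert $\mathsf T$, write
$$(1-z)\sum_{n\ge0}\mathsf t_nz^n=\mathsf t_0\Big(1-\sum_{n\ge1}\pi_nz^n\Big),\qquad\pi_n\ge0,\quad\sum_n\pi_n\le1 .$$
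The coefficients of $(1-\sum_n\pi_nz^n)^{-1}$ satisfy $u_0=1$ and $u_n=\sum_{l=1}^n\pi_lu_{n-l}$, so they lie in $[0,1]$. The entries of $\mathsf T^{-1}$ on and below the diagonal are $(u_n-u_{n-1})/\mathsf t_0\in[-1,1]$, where $u_{-1}=0$. Thus $\|\mathsf T^{-1}\|_2\le m$.

For small $c_0$ we conclude that $\|(\mathsf T^i)^{-1}\|_2\le2m$. The $w_k$ depend continuously on $\epsilon$. We may therefore fix $\epsilon\in(0,1)$ such that $\|(\mathsf T^i)^{-1}\|_2\le3m$ for all $i$. This also fixes $f$.

*Step 3: prescribing the Hessian.* Given $\mathsf S$, put $\mathsf Z=(\lambda I+\mathsf G-\lambda\mathsf S)/(2s)$. This matrix is symmetric, and $\|\mathsf Z\|_2\le3sB^2$. Define the $i$-th row of $\mathsf X$ as the $i$-th row of $\mathsf Z$ multiplied by $(\mathsf T^i)^{-1}$. Then (A.2) gives $\hat J''(\tilde\mu)=\lambda\mathsf S$. Moreover, $|\mathsf X_{il}|\le9msB^2$, so that
$$|p|\le9msB^3\le1,\qquad|y_Q|\le sB+18msB^3\le1 .$$
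The $b_i$ have disjoint supports, and it follows that $\Lambda\le2$.

*Step 4: the POD model.* The snapshots of $y$ and $p$ span exactly $\operatorname{span}\{\phi_1,\dots,\phi_m\}$. By uniqueness, the Galerkin state and adjoint at $\tilde\mu$ equal $y$ and $p$. Hence $\nabla\hat J^\ell(\tilde\mu)=0$. Formula (2.3) holds for $\hat J^\ell$ with the Galerkin sensitivities $w_k^\ell$.

Since the $\phi_i$ have disjoint supports, the Galerkin equations decouple. Thus $w_k^\ell=\omega_k(t)\phi_k$, where $\omega_k(0)=0$ and
$$\omega_k'+\frac{a(\phi_k,\phi_k)+\langle V\phi_k,\phi_k\rangle}{\|\phi_k\|^2}\,\omega_k=\frac{\langle g_k,\phi_k\rangle}{\|\phi_k\|^2}.$$
By the Poincaré inequality on $K_k$, the coefficient on the left is at least $\varrho^{-2}$. The right-hand side is bounded in modulus by $2s\vartheta_{2k}$. Hence $|\omega_k(t)|\le2se^{-t_*/(2\varrho^2)}$ whenever $p(t)\ne0$. Therefore $(\hat J^\ell)''(\tilde\mu)$ is diagonal, with entries at least
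$$\lambda-4se^{-t_*/(2\varrho^2)}=\lambda\big(1-80mB\,e^{-t_*/(2\varrho^2)}\big).$$
For small $c_0$ we have $t_*/2\ge\varrho$ and $mB\le C\varrho^{-d-3}$. The last factor is then at least $1-C\varrho^{-d-3}e^{-1/\varrho}\ge1/2$. □
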